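# A Critic's Histogram Makes Preferences as Good as Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent fine-tuned from a checkpoint may have no reward signal, only a frozen critic and a teacher who compares behavior segments. Recent experiments suggest that this can be nearly as good as observing rewards. We prove a general form of this claim for reward learning. The critic only has to get the *histogram* of warm-up returns approximately right, and it may assign those returns to the wrong segments. The teacher may be noisy, may abstain, need not follow a link function, and may answer arbitrarily on return gaps below $\delta$.

We show that any regression algorithm that tolerates small label errors can be run with each reward observation replaced by $O(\log^5(1/\epsilon))$ comparisons. Its mean squared error bound grows by a factor arbitrarily close to one, plus $O(\omega^2+\delta^2+\epsilon^2)$, where $\omega$ is the Wasserstein error of the critic's histogram. The reduction holds for every model class and segment distribution. It needs no realizability and has no exponential dependence on the reward scale. For linear rewards with leverage $O(d)$, it is optimal up to logarithms. Lower bounds show that both the critic and adaptive selection are necessary.

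## 1 Introduction

A pretrained actor-critic is often delivered without its training data or reward function. Its user can still ask a teacher which of two segments is better. Anonymous (2027) study this setting with ANCOR, an algorithm that selects comparisons actively and uses the frozen critic to set the scale and offset of the learned reward. In their experiments it comes close to a *skyline*, a learner that observes true rewards. Their theory concerns the greedy optimization of a variance surrogate. It leaves open whether a critic and a teacher can replace rewards, and what the critic must know for this to happen. Two difficulties stand in the way.

**Placing the reward: a quantile gauge.** Comparisons can miss more than a scale and an offset. If three segments have returns $0<u<1$, a reliable teacher reveals almost nothing about $u$. Yet $u$ decides between the middle segment and a lottery over the other two. We therefore use a monotone gauge, which keeps the order of the learned model and takes its values from the critic's histogram.

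**Spending few queries: self-correction.** Given the histogram, a segment's return is a function of its rank. But estimating a rank to precision $\epsilon$ against random segments takes about $\epsilon^{-2}$ comparisons. Moreover, when the histogram has gaps, a tiny error in rank can be a large error in return.

We instead use the gauged model as a ruler and count only the comparisons that contradict it. Since the ruler has nearly the right histogram, it misplaces about as much mass upward across a threshold as downward. These errors cancel, so a few comparisons give a label that is *more accurate than the ruler that measured it*. Refitting on such labels contracts the error geometrically.

**Contributions and results.** We prove (i) a black-box reduction from reward learning with preferences to regression with observed rewards, at polylogarithmic cost (Theorem 3.1); (ii) an extension to segments from later policies, which requires coverage of return values but not of states or actions (Theorem 3.3); and (iii) rates for linear and general classes, with lower bounds for each ingredient (Section 4).

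### 1.1 Related Work

Wang et al. (2023) give the closest black-box reduction from preferences to rewards. It requires a known link function, a realizable class of bounded eluder dimension, and a lower bound on the link's slope. They also show that without their assumptions on the link, the optimal policy can be undetermined. For a Bradley–Terry teacher, the inverse slope is exponential in the reward range, and it also enters the active learning bound of Das et al. (2024). Recent bandit results remove it from the leading regret term (Ben Yahmed et al., 2026; Zhang et al., 2026). We use the critic to dispense with all three requirements. Proposition 4.2(b) shows that some such side information is needed.

Quantile matching comes from uncoupled regression (Carpentier & Schlüter, 2016; Rigollet & Weed, 2019). Xu et al. (2019) combine a known label distribution with randomly drawn comparisons and prove consistency when that distribution is uniform. Xu et al. (2020) combine active comparisons with some direct labels, and obtain exponential decay in the number of comparisons for linear models with isotropic log-concave features. Our reduction allows any histogram, feature distribution and model class, and it uses no direct labels.

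We borrow a counting identity for tournaments (Landau, 1953), randomized multilevel estimation (Rhee & Glynn, 2015), and median-of-means tournaments (Lugosi & Mendelson, 2020). Using a mostly correct function to compute a better one follows the idea of self-correction in Blum et al. (1993).

## 2 Problem Setting

Each segment $x$ has an unknown return $R(x)$, normalized to lie in $[0,1]$. Let $\mu$ be the warm-up distribution of segments, for example the uniform distribution on a pool of any size. The learner knows $\mu$, and we count only queries to the teacher. Write $\|\cdot\|$ for the $L^2(\mu)$ norm. Each draw from $\mu$ carries an independent uniform tag, used only to break ties.

**The critic.** Summing $\overline Q(s,a)-\gamma\overline V(s')$ along a segment gives the return implied by the checkpoint. Call it $\overline R(x)$, normalized like $R$ and clipped to $[0,1]$. Let $q_g$ be the quantile function of a function $g$ under $\mu$. The critic's *histogram error* is the Wasserstein distance

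$$\omega=\Big(\int_0^1\big(q_{\overline R}(u)-q_R(u)\big)^2du\Big)^{1/2}.$$

Always $\omega\le\|\overline R-R\|$. A critic that permutes the true returns arbitrarily has $\omega=0$. We use the critic only through $q_{\overline R}$.

**The teacher.** A query $(x,y)$ returns a vote $v(x,y)\in\{1,0,-1\}$, where $1$ favors $x$ and $0$ is an abstention. Votes are drawn independently from a law that depends on the pair. Presentation order is randomized, so $v(y,x)$ has the law of $-v(x,y)$. We assume only that

$$\mathbb E\,v(x,y)\ge\tfrac15\min(1,\Delta/\tau)\quad\text{whenever }\Delta=R(x)-R(y)>\delta.\tag{1}$$

Bradley–Terry and Thurstone teachers at temperature $\tau$ satisfy (1) with $\delta=0$. A noiseless teacher satisfies it for every $\tau>0$. The learner knows $\tau$ but need not know $\delta$ or $\omega$.

**The skyline.** A *noisy reward* for $x$ is a label

$$Y=R(x)+Z+\xi,\qquad |Z|\le2,\quad \mathbb E[\xi\mid x,Z]=0,\quad \mathbb E[\xi^2\mid x,Z]\le\tau^2.\tag{2}$$

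Here $Z$ is an arbitrary perturbation, which may depend on $x$. Consider a regression algorithm $\mathcal A$ that receives $m$ independent pairs $(x,Y)$ with $x\sim\mu$. It is *$(\mathcal E,K)$-accurate* if, for every label law of the form (2), its output satisfies

$$\mathbb E\|\widehat R-R\|^2\le\mathcal E+K\,\mathbb EZ^2.$$

Thus $\mathcal E$ bounds its error on unbiased reward observations.

Every agnostic regression guarantee has this form. Suppose $\mathcal A$ has expected excess square loss at most $\mathcal E_0$ over a class $\mathcal F$ on such labels, and let $\zeta=\inf_{g\in\mathcal F}\|g-R\|$. Two triangle inequalities through $\mathbb E[Y\mid x]$ show that $\mathcal A$ is $(2\mathcal E_0+4\zeta^2,\,6)$-accurate.

Throughout, $\epsilon=2^{-L}$ for an integer $L\ge1$, and $C$ denotes absolute constants.

## 3 Methodology

The reduction alternates between gauging the model, simulating rewards and refitting. Its subroutines use an even integer $M\ge16$.

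> **Algorithm 1: Reward learning with a critic's histogram**
>
> Set $\widehat R_0\equiv1/2$. For $i=1,\dots,L$:
> 1. Let $G$ be the quantile gauge of $\widehat R_{i-1}$ (Section 3.1).
> 2. Draw $m$ segments from $\mu$ and label each independently with Algorithm 3.
> 3. Let $\widehat R_i$ be the output of $\mathcal A$ on these pairs.

**Theorem 3.1 (Preferences replace rewards).** *Let $\mathcal A$ be $(\mathcal E,K)$-accurate with $m$ samples, and let $\alpha\in(0,1]$. For a suitable $M$, Algorithm 1 makes $O(m\log^5(1/\epsilon))$ queries in expectation and achieves*

$$\mathbb E\|\widehat R_L-R\|^2\le(1+\alpha)\,\mathcal E+O(\omega^2+\delta^2+\epsilon^2).$$

*The value of $M$ and the hidden constants depend only on $K/\alpha$, and do so polynomially.*

In particular, the overhead does not depend on $\mu$, $R$, $\tau$ or the model class. All proofs are in Appendix A.

### 3.1 Reward Placing via Quantiles

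Given $\widehat R$, let $U(x)$ be the quantile rank of $x$ under $\widehat R$, with ties broken by tags. Then $U$ is uniform on $[0,1]$ and $\widehat R=q_{\widehat R}(U)$ almost surely. The *quantile gauge* of $\widehat R$ is $G=q_{\overline R}(U)$. On a finite pool, this amounts to sorting by $\widehat R$ and handing out the critic's values in increasing order.

For the analysis, let $R^\circ$ be the quantile gauge of $R$ itself, and put

$$f=R-G,\qquad f^\circ=R-R^\circ.$$

**Lemma 3.1 (Gauge).** *$G$ and $R^\circ$ have the same law, $\|f^\circ\|=\omega$, and $\|f\|\le2\|\widehat R-R\|+\omega$.*

### 3.2 Active Labeling via Self-Correction

#### 3.2.1 Testing a Threshold

The following test guesses whether $R(x)>\theta$, working at a scale $\rho>0$.

> **Algorithm 2: TEST$(x,\theta,\rho,\beta)$**, where $0<\beta\le1/2$
>
> 1. Put $t=\rho/M$, $J=2M^2+5$ and $W=\{y:|G(y)-\theta|\le M^2\rho\}$. If $\mu(W)=0$, return $0$.
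> 2. Draw $y$ from $\mu$ conditioned on $W$.
> 3. Hold a *duel*: query $(x,y)$ exactly $\lceil50\max(1,\tau^2/t^2)\ln(1/\beta)\rceil$ times. Pick the winner by the sign of the vote sum, using a fair coin if it is zero. Reverse the outcome with probability $\beta$.
> 4. Record *up* if $x$ wins and $G(y)>\theta$. Record *down* if $x$ loses and $G(y)\le\theta$. Otherwise record nothing.
> 5. Repeat steps 2–4 until there are $J$ records. Return $1$ if most are *up*, and $0$ otherwise.

**Lemma 3.2 (Cost of a test).** *The expected number $T(x)$ of duels satisfies $T(x)\le J/\beta$ for all $x$, and*

$$\int_WT\,d\mu\le J\big(1+4\ln(1/\beta)\big)\mu(W).$$

Some segments wait a long time for a record, but few can. Of two segments on the same side of the threshold, one would earn a record in their duel. This remains true if the teacher abstains or answers adversarially.

**Lemma 3.3 (Error of a test).** *Let*

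$$\mathrm{Err}(\theta,\rho,s)=\int_{W\cap\{|R-\theta|>2s\}}\mathbb P\big[\mathrm{TEST}(x,\theta,\rho,\beta)\ne\mathbb 1\{R(x)>\theta\}\big]\,d\mu(x).$$

*If $\max(\rho/M,\delta)\le s\le M^2\rho/2$, then*

$$\begin{aligned}\int_{\mathbb R}\mathrm{Err}(\theta,\rho,s)\,d\theta\le{}&2\,\mathbb E(|f^\circ|-s)_++2\,\mathbb E\big[|f|\,\mathbb 1\{|f|>M^2\rho/2\}\big]\\&+\frac{16}M\,\mathbb E(|f|-s)_++24\beta M^2\rho.\end{aligned}\tag{3}$$

The model's own error $f$ appears only through very large errors or with the small factor $16/M$. This is the source of the contraction.

#### 3.2.2 From Tests to a Reward

The identity

$$R(x)=G(x)+\int\big(\mathbb 1\{R(x)>\theta\}-\mathbb 1\{G(x)>\theta\}\big)\,d\theta$$

turns threshold tests into a label. Fine scales require many votes, so we visit them rarely and reweight.

> **Algorithm 3: LABEL$(x,G)$**
>
> 1. Put $\beta=\epsilon^2/M^3$ and $Y=G(x)$.
> 2. For each $\rho\in\{1,1/2,\dots,2^{1-L}\}$, cut $\{\theta:\rho/2<|\theta-G(x)|\le\rho\}$ into $M$ intervals, called *cells*, of length $t=\rho/M$.
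> 3. Keep each cell $I$ independently with probability $p_I=\min(1,MLt^2/\tau^2)$.
> 4. For each kept cell, draw $\theta_I$ uniformly from $I$ and set $B_I=\mathrm{TEST}(x,\theta_I,\rho,\beta)$. Add $(t/p_I)\big(B_I-\mathbb 1\{G(x)>\theta_I\}\big)$ to $Y$.
> 5. Return $Y$.

**Theorem 3.2 (Self-correction).** *Let $G$ be the quantile gauge of any $\widehat R$, and let $x\sim\mu$. Algorithm 3 makes at most $CM^7L^4$ queries in expectation. Its output has the form (2), with*

$$\mathbb EZ^2\le C\Big(\frac{\log M}M\,\|\widehat R-R\|^2+\omega^2\log M+\delta^2+\epsilon^2\Big).$$

### 3.3 Labeling Segments from Later Policies

Fine-tuning reaches states on which neither the critic nor the fitted model is reliable. We can still measure these segments against the warm-up pool. Call a segment distribution $\nu$ *$\Gamma$-covered* if $\nu\{R\in A\}\le\Gamma\mu\{R\in A\}$ for every Borel set $A$. This restricts only the law of the return, so $\nu$ and $\mu$ may have disjoint supports.

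**Theorem 3.3 (Online labels).** *Suppose the law of a vote depends only on the two returns. Suppose also that $\mathbb E\|\widehat R-R\|^2+\omega^2+\delta^2\le\epsilon_0^2$ for a known $\epsilon_0\le1/8$. Then there is a single labeling procedure, built from $\widehat R$, with the following property. For every $\Gamma$-covered $\nu$ and $x\sim\nu$, it returns a label of the form (2) with*

$$\mathbb EZ^2\le C\,\Gamma\epsilon_0^2\log(1/\epsilon_0),$$

*using at most $C\,\Gamma\log^5(1/\epsilon_0)$ queries in expectation. The distribution $\nu$ may depend on $\widehat R$ and on earlier labels.*

A reward-supervised online learner can use these labels as segment returns. By Cauchy–Schwarz, the value it sees for any covered policy has expected bias $O\big(\epsilon_0\sqrt{\Gamma\log(1/\epsilon_0)}\big)$.

## 4 Rates

We apply Theorem 3.1 to two standard learners. In each case, $\zeta$ is the distance from $R$ to the model class.

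**Corollary 4.1.** *Mean squared error $O(\zeta^2+\omega^2+\delta^2+\epsilon^2)$ is attained with the following expected numbers of queries.*

*(a) Linear models: $O\big((\lambda+d\tau^2/\epsilon^2)\log^6(1/\epsilon)\big)$. Here the features $\varphi(x)\in\mathbb R^d$ are whitened so that $\mathbb E\varphi\varphi^\top=I$, and $\lambda=\sup_x|\varphi(x)|^2$ is their maximal leverage. The learner is stochastic gradient descent.*

*(b) A finite class $\mathcal F$ of $[0,1]$-valued functions: $O\big((\chi+\tau^2/\epsilon^2)\log(|\mathcal F|/\epsilon)\log^5(1/\epsilon)\big)$. Here $\chi\ge1$ is any number such that $\mathbb E(g-h)^4\le\chi\|g-h\|^4$ for all $g,h\in\mathcal F$ with $\|g-h\|\ge\epsilon$. The choice $\chi=\epsilon^{-2}$ is always valid.*

If $\varphi$ is a sum of per-step features, part (a) yields a per-step reward in the true units. With a noiseless teacher, it takes only $O(\lambda\log^6(1/\epsilon))$ queries. Part (b) extends to infinite classes through an $\epsilon$-net.

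### 4.1 Lower Bounds

**Proposition 4.2.** *Consider learners that make at most $n$ queries in expectation. Each statement holds in the worst case over a family of realizable linear instances.*

*(a) Budget. Let $d$ be even and $\epsilon\le1/8$. With $\lambda=d$, $\omega=\delta=0$ and a Bradley–Terry teacher, mean squared error $\epsilon^2$ requires $n=\Omega(d+d\tau^2/\epsilon^2)$.*

*(b) Critic. Let $\omega\le1/7$ and $n\le e^{1/(4\tau)}/4$. With three segments and a Bradley–Terry teacher,*

$$\mathbb E\min_{c_1,c_2}\|c_1\widehat R+c_2-R\|^2\ge\omega^2/3.$$

*(c) Abstention. Let $\delta\le1$ and $\omega=0$. The mean squared error is at least $\delta^2/4$ for every $n$.*

*(d) Adaptivity. Let $d=\lambda=3$, $\omega=\delta=0$, and let the teacher be noiseless. A learner that chooses its $n$ pairs before seeing any vote has mean squared error at least $1/(256n^2)$.*

Part (a) matches Corollary 4.1(a) up to logarithms. In part (b), the best scale and offset are supplied for free. So a reward that is learned without the critic and then gauged affinely can have constant error until the budget is exponential in $1/\tau$. On the instances of part (d), Algorithm 1 attains error $\exp(-\Omega(n^{1/6}))$.

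## 5 Conclusion

A frozen critic can supply what comparisons lack, and its histogram of returns is enough. With that histogram, adaptive comparisons replace reward observations at polylogarithmic cost for any regression algorithm that tolerates small label errors.

Our constants are large, and we report no experiments. The results concern the reward signal and do not analyze actor-critic optimization. Theorem 3.3 also leaves out policies whose returns lie beyond those seen in warm-up.

## A Missing Proofs

### A.1 Proof of Lemma 3.1

Both $G$ and $R^\circ$ are $q_{\overline R}$ applied to a uniform variable, so they have the same law. The identity $\|f^\circ\|=\omega$ follows from the definition of $\omega$. Since the monotone coupling minimizes squared distance,

$$\|G-\widehat R\|=\|q_{\overline R}-q_{\widehat R}\|_{L^2[0,1]}\le\omega+\|q_R-q_{\widehat R}\|_{L^2[0,1]}\le\omega+\|R-\widehat R\|.$$

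The triangle inequality gives the bound on $\|f\|$. ∎

### A.2 Proof of Lemma 3.2

Let $P(x,y)$ be the probability that $x$ wins a duel against $y$. By construction, $P(x,y)+P(y,x)=1$ and $P\ge\beta$. The first property gives Landau's identity: for every set $S$,

$$\iint_{S\times S}P\,d\mu\,d\mu=\mu(S)^2/2.\tag{4}$$

Write $W_+=W\cap\{G>\theta\}$ and $W_-=W\setminus W_+$, and define

$$a(x)=\int_{W_+}P(x,y)\,d\mu(y),\qquad b(x)=\int_{W_-}P(y,x)\,d\mu(y).$$

Each duel records *up* with probability $a/\mu(W)$ and *down* with probability $b/\mu(W)$. Hence $T=J\mu(W)/(a+b)\le J/\beta$.

Fix $u>0$ and let $S=\{x\in W_+:a(x)\le u\}$. By (4), $\mu(S)^2/2\le\int_Sa\,d\mu\le u\mu(S)$, so $\mu(S)\le2u$. The same argument applies to $W_-$ and $b$. Therefore $\mu\{x\in W:a+b\le u\}\le4u$, and

$$\int_W\frac TJ\,d\mu=\int_0^{1/\beta}\mu\{x\in W:T/J>z\}\,dz\le\mu(W)+\int_1^{1/\beta}\frac{4\mu(W)}z\,dz.$$

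This is the stated bound. ∎

For later use, Fubini's theorem gives

$$\int_{\mathbb R}\mu(W)\,d\theta=2M^2\rho.\tag{5}$$

### A.3 Proof of Lemma 3.3

By (1) and Hoeffding's inequality, if $R(x)-R(y)>\max(t,\delta)$, the vote sum is nonpositive with probability at most $\beta$. Including the final reversal, $P(y,x)\le2\beta$ for such pairs.

Fix $\theta$ with $\mu(W)>0$. We first bound the error on $A=\{x\in W:R(x)>\theta+2s\}$. Put

$$V=\{y\in W:R(y)\le\theta+s\},\qquad\beta'=2\beta\mu(W),$$

and

$$\begin{aligned}N_1&=\mu\{R^\circ\le\theta,\ R>\theta+s\},\\N_2&=\mu\{G>\theta+M^2\rho,\ R\le\theta+s\},\\N_3&=\mu\{G\le\theta,\ R>\theta+s\}.\end{aligned}$$

*Step 1: the ruler's errors cancel.* Since $G$ and $R^\circ$ have the same law,

$$\mu\{R\le\theta+s\}\ge\mu\{G\le\theta\}-N_1.$$

The part of $\{R\le\theta+s\}$ outside $W$ has mass at most $\mu\{G<\theta-M^2\rho\}+N_2$. Subtracting gives

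$$\mu(V)\ge\mu(W_-)-N_1-N_2.$$

Each $x\in A$ beats each $y\in V$ with probability at least $1-2\beta$. Let $w(x)=\int_AP(x,y)\,d\mu(y)$ and $N=N_1+N_2+\beta'$. The sets $A$ and $V$ are disjoint, so for $x\in A$,

$$b(x)\le N':=N_3+\beta',\qquad a(x)-b(x)=\int_WP(x,y)\,d\mu(y)-\mu(W_-)\ge w(x)-N.\tag{6}$$

*Step 2: most segments have a clear majority.* The $J$ records are independent, and each is *down* with probability $b/(a+b)$. When $a\ge b$, the Chernoff bound for a wrong majority is

$$\Big(\frac{4ab}{(a+b)^2}\Big)^{J/2}=\Big(1-\Big(\frac{a-b}{a-b+2b}\Big)^2\Big)^{J/2}.$$

By (6), the error probability at $x\in A$ is therefore at most $\psi\big((w(x)-N)_+\big)$, where

$$\psi(u)=\Big(1-\Big(\frac u{u+2N'}\Big)^2\Big)^{J/2}.$$

This also covers the case $w(x)\le N$, because $\psi(0)=1$.

As in Appendix A.2, identity (4) gives $\mu\{x\in A:w(x)\le u\}\le2u$. Since $\psi$ is nonincreasing, the layer-cake formula bounds the error mass on $A$ by

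$$2\int_0^\infty\psi\big((u-N)_+\big)\,du=2N+2\int_0^\infty\psi(u)\,du.$$

Substitute $z=u/(u+2N')$ and use $J/2-2\ge M^2$:

$$\int_0^\infty\psi=2N'\int_0^1(1+z)^2(1-z^2)^{J/2-2}\,dz\le8N'\int_0^\infty e^{-M^2z^2}dz\le\frac{8N'}M.$$

Since $M\ge16$, the error mass on $A$ is at most

$$2N_1+2N_2+16N_3/M+6\beta\mu(W).$$

*Step 3: integration.* By Fubini's theorem and $s\le M^2\rho/2$,

$$\int N_1\,d\theta=\mathbb E(f^\circ-s)_+,\qquad\int N_3\,d\theta=\mathbb E(f-s)_+,$$

$$\int N_2\,d\theta=\mathbb E(-f+s-M^2\rho)_+\le\mathbb E\big[|f|\,\mathbb 1\{-f>M^2\rho/2\}\big].$$

For $\{x\in W:R(x)<\theta-2s\}$, exchange $W_+$ with $W_-$ and wins with losses. The same argument gives the same bounds with $f$ and $f^\circ$ negated. Adding the two sides and using (5) proves (3). ∎

### A.4 Proof of Theorem 3.2

*Noise.* For the analysis, generate $\theta_I$ and $B_I$ for all $ML$ cells, whether kept or not. Define

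$$Y_0=G(x)+\sum_I|I|\big(B_I-\mathbb 1\{G(x)>\theta_I\}\big),\qquad Z=Y_0-R(x),\qquad\xi=Y-Y_0.$$

Since $|Y_0-G(x)|\le1$, we have $|Z|\le2$. Conditionally on $x$ and all the pairs $(\theta_I,B_I)$, the variable $\xi$ has mean zero. Its conditional variance is at most $\sum_{I:\,p_I<1}|I|^2/p_I\le\tau^2$. So (2) holds.

*Cost.* Fix a scale $\rho$. Each $\theta_I$ has density $M/\rho$ on its cell, the cells are disjoint, and $x$ lies in the window of every threshold tested for it. By Lemma 3.2 and (5), testing all cells at this scale takes at most

$$\frac M\rho\,J\big(1+4\ln(1/\beta)\big)\,2M^2\rho\le CM^5\ln(1/\beta)$$

duels in expectation. Cells are kept independently of the tests, and $p_I\max(1,\tau^2/t^2)\le ML$. Summing over the $L$ scales gives at most $CM^6L^2\ln^2(1/\beta)\le CM^7L^4$ queries.

*Error.* Let $B(\theta)=B_I$ on each cell $I$, and $B(\theta)=\mathbb 1\{G(x)>\theta\}$ elsewhere. Then

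$$Z=\int\big(B(\theta)-\mathbb 1\{R(x)>\theta\}\big)\,d\theta.$$

Thresholds outside the cells contribute at most $\epsilon$ in absolute value, because $|f|\le1$. Put $D_I=|R(x)-\theta_I|$ and divide the cells into three groups.

1. *Cells with $D_I\le4\max(t,\delta)$.* If $t\le\delta$, such a cell lies within $5\delta$ of $R(x)$. Otherwise $|f(x)|\ge\rho/2-4t\ge\rho/4$, and the cell lies within $5t\le20|f(x)|/M$ of $R(x)$. These cells have total length at most $10\delta+40|f(x)|/M$.
2. *Other cells with $D_I>M\rho$.* Here $|f(x)|\ge(M-1)\rho$, so the cell lies within $\rho\le2|f(x)|/M$ of $G(x)$. These cells have total length at most $4|f(x)|/M$.
3. *Cells with $4\max(t,\delta)<D_I\le M\rho$.* On each of these, $\mathbb 1\{R(x)>\theta\}$ is constant. Call the cell *wrong* if $B_I$ differs from that constant.

If $\ell$ is the total length of the wrong cells, then

$$|Z|\le\epsilon+10\delta+44|f(x)|/M+\ell.\tag{7}$$

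The integral of $|R(x)-\theta|$ over any set of length $\ell$ is at least $\ell^2/4$. On a wrong cell, $|R(x)-\theta|\le\frac54D_I$. Hence

$$\ell^2\le5\sum_{I\text{ wrong}}|I|\,D_I=20\sum_{I\text{ wrong}}|I|\int\mathbb 1\{D_I/4\le s<D_I/2\}\,ds.$$

Every $s$ counted here satisfies $\max(t,\delta)\le s\le M\rho/2$ and $D_I>2s$. Taking expectations over $x$, the thresholds and the tests gives

$$\mathbb E\ell^2\le20\sum_\rho\int_{[\max(\rho/M,\delta),\,M\rho/2]}\int_{\mathbb R}\mathrm{Err}(\theta,\rho,s)\,d\theta\,ds.$$

We substitute (3) and bound its four terms after summing over $\rho$ and integrating over $s$.

A given $s$ occurs only for scales with $2s/M\le\rho\le Ms$, and there are at most $2\log_2M$ of these. Also $\int_0^\infty(u-s)_+\,ds=u^2/2$ for $u\ge0$. So the first and third terms contribute at most

$$2\omega^2\log_2M+\frac{16\log_2M}M\|f\|^2.$$

The second term contributes at most

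$$2\,\mathbb E\Big[|f|\sum_{\rho<2|f|/M^2}\frac{M\rho}2\Big]\le\frac{4\|f\|^2}M.$$

The fourth contributes at most $12\beta M^3\sum_\rho\rho^2\le16\epsilon^2$. Combining these bounds with (7) and Lemma 3.1 proves the theorem. ∎

### A.5 Proof of Theorem 3.1

With $C$ as in Theorem 3.2, take the smallest even $M\ge16$ such that $KC(\log M)/M\le\alpha/4$. Conditionally on $\widehat R_{i-1}$, the pairs in round $i$ are independent, identically distributed and of the form (2). Thus $E_i=\mathbb E\|\widehat R_i-R\|^2$ satisfies

$$E_i\le\mathcal E+\frac\alpha4E_{i-1}+KC(\omega^2\log M+\delta^2+\epsilon^2).$$

Now $E_0\le1$, $(\alpha/4)^L\le\epsilon^2$ and $(1-\alpha/4)^{-1}\le1+\alpha$. Unrolling the recursion gives the error bound. There are $mL$ labels, each costing at most $CM^7L^4$ queries in expectation. ∎

### A.6 Proof of Theorem 3.3

*Procedure.* Let $G$ be the quantile gauge of $\widehat R$, and take $M=16$. Put $\rho_j=(3/4)^j$, and let $k=O(\log(1/\epsilon_0))$ be the first index with $\rho_k<8\epsilon_0$. Start from $g_0=1/2$. For $j<k$, draw $\theta_j$ uniformly within $\rho_j/4$ of $g_j$, and set

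$$g_{j+1}=g_j+\frac{\rho_j}4\big(2\,\mathrm{TEST}(x,\theta_j,\rho_j,\beta_j)-1\big),\qquad\beta_j=\epsilon_0^2/\rho_j^2.$$

Draw an independent depth $D\le k$ with $\mathbb P(D>j)=p_j=\min(1,k^2\rho_j^2/\tau^2)$ for $j<k$. Run only the steps $j<D$, and return

$$Y=g_0+\sum_{j<D}(g_{j+1}-g_j)/p_j.$$

Take $Z=g_k-R(x)$ and $\xi=Y-g_k$. Then $|Z|\le2$. Given $x$ and the full path, $\xi$ has mean zero. By Minkowski's inequality, its conditional standard deviation is at most $\sum_{j:\,p_j<1}\rho_j/(4\sqrt{p_j})\le\tau$. So (2) holds.

*Error under $\mu$.* Condition on $\widehat R$ and put $\Lambda=\|f\|^2+\omega^2+\epsilon_0^2$. Lemma 3.1 gives $\mathbb E\Lambda\le C\epsilon_0^2$.

The invariant $|R(x)-g_j|\le\rho_j$ holds at $j=0$. Suppose step $j$ is the first to break it. Then $|R(x)-g_j|>\rho_j/2$ and the step moved away from $R(x)$. So the test was wrong, and $|R(x)-\theta_j|>\rho_j/4$.

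While the invariant holds, $x$ lies in the test's window unless $|f(x)|>\rho_j$. Given $x$ and the past, $\theta_j$ has density at most $2/\rho_j$. Therefore step $j$ is the first to break the invariant with probability at most

$$\frac{\|f\|^2}{\rho_j^2}+\frac2{\rho_j}\int\mathrm{Err}(\theta,\rho_j,\rho_j/8)\,d\theta\le\frac{C\Lambda}{\rho_j^2}.\tag{8}$$

Here Lemma 3.3 applies because $\rho_j/8\ge\epsilon_0\ge\delta$, and we used $u\,\mathbb 1\{u>s\}\le u^2/s$.

On this event, $|Z|\le\rho_j+\sum_{i\ge j}\rho_i/4\le2\rho_j$. If the invariant never breaks, $|Z|<8\epsilon_0$. Hence $\mathbb E_\mu Z^2\le Ck\Lambda$.

*Cost under $\mu$.* Consider step $j$ of the full path. By Lemma 3.2 and (5), the event $x\in W$ contributes $O(k)$ duels in expectation. By Markov's inequality and the sum of (8) over earlier steps, the event $x\notin W$ has probability at most $C\Lambda/\rho_j^2$. On that event the test takes at most $J/\beta_j$ duels in expectation, which contributes $C\Lambda/\epsilon_0^2$.

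Each duel costs $O(k\max(1,\tau^2/\rho_j^2))$ queries, and $p_j\max(1,\tau^2/\rho_j^2)\le k^2$. The total over all steps is at most $Ck^4(k+\Lambda/\epsilon_0^2)$.

*Transfer.* The procedure uses $x$ only through votes. Given $\widehat R$ and $x$, its expected squared error $Z^2$ and expected cost are therefore nonnegative functions of $R(x)$ alone. Their integrals under any $\Gamma$-covered $\nu$ are at most $\Gamma$ times their integrals under $\mu$. Averaging over $\widehat R$ finishes the proof. ∎

### A.7 Proof of Corollary 4.1

In each case we exhibit an $(O(\zeta^2+\epsilon^2),O(1))$-accurate learner and apply Theorem 3.1. Let $g^*$ be a best approximation to $R$ in the class. Write $Y=g^*(x)+V+\xi$, where $V=R(x)-g^*(x)+Z$. Then $\mathbb EV^2\le2\zeta^2+2\,\mathbb EZ^2$.

**(a)** Write $g^*=\varphi^\top w^*$, so that $|w^*|\le\|R\|\le1$. Starting from $w=0$, update

$$w\leftarrow w-\eta\big(\varphi(x)^\top w-Y\big)\varphi(x),\qquad\eta=(\lambda+d\tau^2/\epsilon^2)^{-1}.$$

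Let $u$ and $u'$ be the values of $w-w^*$ before and after a step, and let $S=\varphi(x)^\top u$. Since $\eta|\varphi|^2\le1$ and $\mathbb E|\varphi|^2=d$, conditionally on $u$ we have

$$\begin{aligned}\mathbb E|u'|^2&\le|u|^2-2\eta\,\mathbb E[S(S-V)]+\eta\,\mathbb E(S-V)^2+\eta^2d\tau^2\\&=(1-\eta)|u|^2+\eta\,\mathbb EV^2+\eta^2d\tau^2.\end{aligned}$$

After $m=\lceil2\ln(1/\epsilon)/\eta\rceil$ steps, $\mathbb E\|\varphi^\top w-g^*\|^2\le\mathbb EV^2+2\epsilon^2$. The triangle inequality gives the required accuracy.

**(b)** Use $\lceil8\ln(|\mathcal F|/\epsilon^2)\rceil$ blocks, each of $\lceil32\chi+128\tau^2/\epsilon^2\rceil$ samples. Say that $g$ *beats* $h$ if the block mean of $(g-h)\big(Y-\frac{g+h}2\big)$ is positive on most blocks. Output a function $\widehat g$ that minimizes its largest distance to a function it does not beat.

Let $r=\max(\epsilon,32\sqrt{\mathbb EV^2})$, and take $h$ with $D=\|g^*-h\|\ge r$. The statistic for $(g^*,h)$ equals

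$$\Big[\tfrac12(g^*-h)^2+(g^*-h)\xi\Big]+(g^*-h)V.$$

The bracket has mean $D^2/2$ and variance at most $\chi D^4/4+\tau^2D^2$. By Chebyshev's inequality, its block mean exceeds $D^2/4$ with probability at least $7/8$. By Cauchy–Schwarz and Markov's inequality, the block mean of the last term is below $D^2/4$ in absolute value with probability at least $7/8$.

So each block mean is positive with probability at least $3/4$. By Hoeffding's inequality and a union bound, $g^*$ beats every such $h$ except with probability $\epsilon^2$. When it does, both $g^*$ and $\widehat g$ are within $r$ of every function they do not beat. They cannot both beat each other, so $\|\widehat g-g^*\|\le r$. Thus $\mathbb E\|\widehat g-R\|^2\le2\zeta^2+2r^2+\epsilon^2$. ∎

### A.8 Proof of Proposition 4.2

All pools are uniform. Parts (a)–(c) use whitened one-hot features.

**(a)** Let $h=4\epsilon$, and group $d$ segments into $d/2$ pairs. Pair $i$ has returns $(\frac12+s_ih,\frac12-s_ih)$, with independent uniform signs $s_i$. The critic reports these values with every $s_i=1$, so $\omega=0$.

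Estimate each sign from the order of the output on its pair. A wrong sign adds at least $2h^2/d$ to the squared error. So error $\epsilon^2$ forces the expected fraction of wrong signs to be at most $1/16$.

The sign of a pair that no query touches is wrong with probability $1/2$. Each query touches at most two pairs, so $n\ge7d/32$.

Next, the transcript laws before and after flipping one sign must have average total variation distance at least $7/8$. By Pinsker's inequality, their average Kullback–Leibler divergence exceeds $1$. Flipping $s_i$ changes the logit of a query touching pair $i$ by at most $4h/\tau$. Such a query therefore contributes at most $2h^2/\tau^2$ to the divergence. On average, a pair is touched at most $4n/d$ times. Hence $8nh^2/(d\tau^2)\ge1$, that is, $n\ge d\tau^2/(128\epsilon^2)$.

**(b)** Let $h=\sqrt3\,\omega\le1/4$. Take $R_\pm=(0,\frac12\pm h,1)$ and $\overline R=(0,\frac12,1)$. Both instances have histogram error $\omega$. A vote on distinct segments is wrong with probability at most $e^{-1/(4\tau)}$, so each run contains a wrong vote with probability at most $1/4$. The two runs can therefore be coupled to have the same output with probability at least $1/2$.

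After centering, $R_\pm$ becomes $u\pm v$, where $u=(-\frac12,0,\frac12)$ and $v=\frac h3(-1,2,-1)$. These vectors are orthogonal, and $\|v\|^2=2h^2/9\le\|u\|^2$. So the squared distances from $u+v$ and $u-v$ to any line through the origin sum to at least $4h^2/9$. One of the two instances then has expected error at least $h^2/9=\omega^2/3$.

**(c)** Take two segments with returns $\frac12\pm\frac\delta2$ in unknown order, a fixed critic with this histogram, and a teacher who always abstains. The two instances are indistinguishable and lie at distance $\delta$.

**(d)** Let the pool consist of $k=8n$ equally spaced angles $x$, with features $(1,\sqrt2\cos x,\sqrt2\sin x)$. For each angle $z$ in the pool, let $R_z(x)=\frac12+\frac12\cos(x-z)$. All $k$ instances have the same histogram, and we take $\overline R=R_0$. For $z\ne z'$,

$$\|R_z-R_{z'}\|^2=\tfrac12\sin^2\frac{z-z'}2\ge\frac2{k^2}.$$

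Fix the learner's randomness. As $z$ moves around the circle, the vote on a fixed pair changes at no more than two points. The $n$ pairs thus produce at most $4n=k/2$ transcripts, counting ties. Each output has squared error below $1/(2k^2)$ for at most one instance. The average error over the instances is therefore at least $1/(4k^2)=1/(256n^2)$. ∎
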